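\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,booktabs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\de}{\,\mathrm{d}}
\DeclareMathOperator{\per}{Per}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\Cov}{Cov}

\title[Optimal anisotropic Cheeger constant in high dimension]{The optimal anisotropic Cheeger constant of the ball in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the problem, posed by Parini and Saracco, of minimizing the normalized anisotropic Cheeger constant $h_K(B)|K^\circ|^{1/N}$ of the unit ball $B\subset\R^N$ among centrally symmetric convex bodies $K$. We prove that $h_K(B)^2\,(|K^\circ|/|K|)^{1/N}\ge 2N^2/e$ for every $K$, and that the cross-polytope saturates this bound as $N\to\infty$. Combining it with the symmetric Mahler inequality, proved in a recent preprint, we find that the minimum equals $\sqrt{8N}+O(1)$. The cross-polytope is thus optimal up to a bounded error, while the cube misses the minimum by an amount of order $\sqrt N$. We obtain the corresponding expansion for the first eigenvalue of the anisotropic $p$-Laplacian, for fixed $p$. The method also gives an inequality between the Mahler volume and the isotropic constant that is sharp in every dimension.
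\end{abstract}

\maketitle

\section{Introduction}

Let $N\ge2$, and let $\K_N$ be the class of compact convex subsets of $\R^N$ that have non-empty interior and are symmetric about the origin. A body $K\in\K_N$ and its \emph{polar body} $K^\circ:=\{x: x\cdot y\le1\text{ for all }y\in K\}$ are the unit balls of the two norms
\[
\Phi_K(x):=\max_{y\in K^\circ}x\cdot y,\qquad \Phi_K^\circ(x):=\max_{y\in K}x\cdot y.
\]
The second one defines the \emph{anisotropic perimeter} of a set $E$ of finite perimeter and the \emph{$K$-Cheeger constant} of a non-empty, open, bounded set $\Omega$,
\[
\per_K(E):=\int_{\partial^*E}\Phi_K^\circ(\nu_E)\de\mathcal H^{N-1},
\qquad
h_K(\Omega):=\inf_{E\subset\Omega,\ |E|>0}\frac{\per_K(E)}{|E|}.
\]
A set that realizes the infimum is a \emph{$K$-Cheeger set} of $\Omega$. We refer to~\cite{KN08,Mag12} for background.

Parini and Saracco~\cite{PS23} proposed to keep $\Omega$ fixed and to look for the best anisotropy. Depending on whether the volume of $K$ or that of $K^\circ$ is prescribed, this leads to the scale invariant functionals
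\[
\F_\Omega[K]:=h_K(\Omega)|K|^{-\frac1N},\qquad
\J_\Omega[K]:=h_K(\Omega)|K^\circ|^{\frac1N}.
\]
They are linked through the \emph{Mahler volume} $V(K):=|K||K^\circ|$ by
\begin{equation}\label{eq:factor}
\J_\Omega[K]=\F_\Omega[K]\,V(K)^{\frac1N}.
\end{equation}
The two factors are in direct conflict when $\Omega$ is the Euclidean unit ball $B$. The Euclidean anisotropy minimizes $\F_B$, with value $N|B|^{-1/N}$, but it maximizes $V$. In~\cite{PS23} it is shown that $\J_\Omega$ has a minimizer when $\Omega$ is planar and convex, and that for the disk the square is the best regular polygon. The square is conjectured there to be the best of all anisotropies. Among the questions left open are the existence of minimizers for $N\ge3$, and the study of the same problem for the eigenvalue
\[
\lambda_p^K(\Omega):=\inf_{u\in W^{1,p}_0(\Omega)\setminus\{0\}}\frac{\int_\Omega\Phi_K^\circ(\nabla u)^p\de x}{\int_\Omega|u|^p\de x},\qquad p\in(1,\infty).
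\]
In order to treat both problems at once we set
\[
\J_{\Omega,1}:=\J_\Omega,\qquad \J_{\Omega,p}[K]:=p\,\lambda_p^K(\Omega)^{\frac1p}|K^\circ|^{\frac1N}\quad\text{for } p\in(1,\infty).
\]
Related optimization problems, with a different normalization of the anisotropy, are considered in~\cite{BF26}.

The symmetric Mahler inequality $V(K)\ge4^N/N!$ has recently been proved in every dimension in the preprint~\cite{OAI26a}. One can therefore minimize the two factors in~\eqref{eq:factor} separately. Comparing also with the Euclidean anisotropy, one gets, as $N\to\infty$,
\begin{equation}\label{eq:old}
\Big(\sqrt{8e/\pi}-o(1)\Big)\sqrt N\le\inf_{K\in\K_N}\J_B[K]\le\Big(\sqrt{2\pi e}+o(1)\Big)\sqrt N,
\end{equation}
where the constants are $2.63\dots$ and $4.13\dots$ We know of no better bounds in the literature. They do not tell how the conflict between the two factors is resolved. Nor do they distinguish between the two natural analogues of the square, the cube and the cross-polytope
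\[
Q_N:=\{\|x\|_\infty\le1\},\qquad C_N:=\{\|x\|_1\le1\},
\]
which have the same Mahler volume.

In this paper we close the gap in~\eqref{eq:old}. Our main estimate, Theorem~\ref{thm:product}, says that the two functionals of~\cite{PS23} cannot be small together:
\begin{equation}\label{eq:product}
\F_B[K]\,\J_B[K]\ge\frac2e\,N^2\qquad\text{for every }K\in\K_N.
\end{equation}
The constant $2/e$ is the best one that is independent of $N$. Neither statement relies on Mahler's inequality. Once the latter is used, \eqref{eq:product} and a matching construction give, for every fixed $p\in[1,\infty)$,
\begin{equation}\label{eq:asymptotics}
\min_{K\in\K_N}\J_{B,p}[K]=\sqrt{8N}+O(1),\qquad \J_{B,p}[C_N]=\sqrt{8N}+O(1),
\end{equation}
see Theorem~\ref{thm:asymptotics}. In contrast, $\J_B[Q_N]$ is asymptotic to $2e\sqrt{N/3}$, which is about eleven percent larger.

The cross-polytope is exactly extremal for a companion of~\eqref{eq:product}. Let $\Cov(K)$ be the covariance matrix of the uniform probability measure on $K$, and let $L_K:=(\det\Cov(K))^{1/(2N)}|K|^{-1/N}$ be the \emph{isotropic constant}. In Theorem~\ref{thm:isotropic} we show, again without Mahler's inequality, that $C_N$ minimizes $V(K)^{1/N}L_K^2$ over $\K_N$ in every dimension. Giannopoulos, Paouris and Vritsiou~\cite{GPV14} proved that $V(K)^{1/N}L_K\ge c/N$ for some absolute constant $c>0$; see also~\cite{Kla18} for other relations between these quantities. Together with~\cite{OAI26a}, our theorem gives the sharp form of their bound for symmetric bodies.

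The proofs rest on a vector field $X$ and a monotone map $T\colon\R^N\to K^\circ$. Both are obtained by integrating over $s>0$ the two parts of Moreau's decomposition~\cite{Mor65} relative to $sK^\circ$. Such families of decompositions underlie the nonlinear spectral theory of~\cite{BGMEC16}. Estimating a volume through the Jacobian of a monotone map is a classical device, see for instance~\cite{Bar98}. It was recently applied to a reverse affine isoperimetric inequality in~\cite{LH26}, and we understand that averages of nearest-point maps onto cones are used in~\cite{OAI26b}. The point of our argument is the inequality $\det DT\ge e^{-\dive X}$. It forces the divergence of $X$ to be large on average when $|K^\circ|$ is small, and a field of large divergence bounds the Cheeger constant from below.

Section~\ref{sec:prelim} collects the tools we need. In Section~\ref{sec:main} we first check that minimizers exist in every dimension, for every non-empty, open, bounded set, and we then prove the results described above. In Section~\ref{sec:examples} we compare the cross-polytope with the cube and the ball, and in Section~\ref{sec:final} we list some open questions.

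\section{Preliminary results}\label{sec:prelim}

\subsection{The anisotropic Cheeger problem}

Let $K\in\K_N$, and let $E$ be a bounded set of finite perimeter. The anisotropic isoperimetric inequality~\cite[Chap.~20]{Mag12} reads
\begin{equation}\label{eq:wulff}
\per_K(E)\ge N|K|^{\frac1N}|E|^{1-\frac1N}.
\end{equation}
The Gauss--Green formula on $E$ extends by mollification to locally Lipschitz fields $Y\colon\R^N\to\R^N$. Since $Y\cdot\nu\le\Phi_K(Y)\Phi_K^\circ(\nu)$, it yields
\begin{equation}\label{eq:gauss}
\int_E\dive Y\de x\le\Big(\max_{\overline E}\Phi_K(Y)\Big)\per_K(E).
\end{equation}
We also need Cheeger's inequality $h_K(\Omega)\le p\,\lambda_p^K(\Omega)^{1/p}$, see~\cite{KN08}. It follows by applying the coarea formula to $|u|^p$, for $u\in C_c^\infty(\Omega)$, and then H\"older's inequality. In our notation it becomes
\begin{equation}\label{eq:cheeger}
\J_\Omega[K]\le\J_{\Omega,p}[K]\qquad\text{for every }p\in[1,\infty).
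\end{equation}

\subsection{The Mahler volume}

The bodies $Q_N$ and $C_N$ are polar to each other, with $|Q_N|=2^N$ and $|C_N|=2^N/N!$. Hence both give equality in the following result.

\begin{thm}[\cite{OAI26a}]\label{thm:mahler}
For every $N$ and every $K\in\K_N$,
\begin{equation}\label{eq:mahler}
V(K)\ge\frac{4^N}{N!}.
\end{equation}
\end{thm}

As~\cite{OAI26a} is a preprint, we point out each use of it. Before that work, \eqref{eq:mahler} was known for $N=2$~\cite{Mah39}, for $N=3$~\cite{IS20}, for unconditional bodies~\cite{SR81} and for zonoids~\cite{Rei86}. Moreover, Kuperberg~\cite{Kup08} proved that $V(K)\ge\pi^N/N!$ for every $K\in\K_N$. We shall use Stirling's formula in the forms
\begin{equation}\label{eq:stirling}
\Big(\frac Ne\Big)^N\le N!\le e\sqrt N\Big(\frac Ne\Big)^N,\qquad
|B|^{\frac1N}=\sqrt{\frac{2\pi e}{N}}\Big(1+O\Big(\frac{\log N}{N}\Big)\Big).
\end{equation}

\subsection{Nearest-point maps}\label{ssec:proj}

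Fix $K\in\K_N$. For $s>0$, let $P_s(x)$ be the point of $sK^\circ$ that is closest to $x$ in the Euclidean distance. We recall some standard facts, see~\cite{Mor65}. The map $P_s$ is $1$-Lipschitz, and it is the gradient of the convex function
\[
x\mapsto\max_{y\in sK^\circ}\Big(x\cdot y-\frac12|y|^2\Big).
\]
In particular $P_s$ is monotone, and outside a negligible Borel set it is differentiable, with $DP_s$ symmetric and $0\le DP_s\le I$. Furthermore,
\[
P_s(x)=sP_1(x/s),\qquad\text{and}\qquad P_s(x)=x\quad\text{if } s\ge\Phi_K^\circ(x).
\]
The next identity is akin to the Parseval-type formulas in~\cite{BGMEC16}.

\begin{prop}\label{prop:identity}
For every $x\in\R^N$,
\[
\int_0^\infty\Phi_K\big(x-P_s(x)\big)\de s=\frac12|x|^2.
\]
\end{prop}

\begin{proof}
Set $r_s:=x-P_s(x)$ and $\delta(s):=\frac12|r_s|^2$. Both are continuous in $s>0$. For $t>0$ and $z\in\R^N$ we have $P_t(x)\cdot z\le t\Phi_K(z)$, so that
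\[
x\cdot z-t\Phi_K(z)-\frac12|z|^2\le r_t\cdot z-\frac12|z|^2\le\delta(t).
\]
Both inequalities are equalities for $z=r_t$, because $P_t(x)$ maximizes $y\mapsto y\cdot r_t$ on $tK^\circ$. Choosing $z=r_s$, and then exchanging $s$ and $t$, we find
\[
-(t-s)\Phi_K(r_s)\le\delta(t)-\delta(s)\le-(t-s)\Phi_K(r_t).
\]
Thus $\delta'(s)=-\Phi_K(r_s)$. The claim follows, since $\delta(0^+)=\frac12|x|^2$ and $\delta(s)=0$ for large $s$.
\end{proof}

\section{Main results}\label{sec:main}

We begin by answering the question on existence raised in~\cite{PS23}. No information on the shape of the Cheeger sets is needed.

\begin{prop}\label{prop:existence}
Let $\Omega\subset\R^N$ be non-empty, open and bounded, and let $p\in[1,\infty)$. Then $\J_{\Omega,p}$ has a minimizer in $\K_N$.
\end{prop}

\begin{proof}
Let $\Omega\subset RB$. Take a minimizing sequence $\{K_n\}$, scaled so that $K_n\subset\overline B$ and $K_n$ contains a unit vector $z_n$. The field $Y(x)=(x\cdot z_n)z_n$ has divergence $1$, and $\Phi_{K_n}(Y)\le R$ on $\overline\Omega$. Hence $h_{K_n}(\Omega)\ge1/R$ by~\eqref{eq:gauss}, and~\eqref{eq:cheeger} shows that the volumes $|K_n^\circ|$ are bounded. Convex sets that contain $B$ and have bounded volume are uniformly bounded. Therefore $rB\subset K_n\subset\overline B$ for some $r>0$ independent of $n$.

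By Blaschke's selection theorem, along a subsequence we have $(1-\varepsilon_n)K\subset K_n\subset(1+\varepsilon_n)K$, with $K\in\K_N$ and $\varepsilon_n\to0$. The quantities $h_K(\Omega)$, $\lambda_p^K(\Omega)$ and $|K^\circ|$ are monotone and homogeneous in $K$. It follows that $\J_{\Omega,p}[K_n]\to\J_{\Omega,p}[K]$.
\end{proof}

We now construct the vector field on which our lower bounds are based.

\begin{prop}\label{prop:field}
For every $K\in\K_N$ there is a locally Lipschitz field $X\colon\R^N\to\R^N$ such that $0\le\dive X\le N\Phi_K^\circ$ almost everywhere, and
\begin{equation}\label{eq:field}
\Phi_K(X(x))\le\frac12|x|^2\quad\text{for all }x,\qquad\quad\int_{\R^N}e^{-\dive X}\de x\le|K^\circ|.
\end{equation}
\end{prop}

\begin{proof}
Define
\[
X(x):=\int_0^\infty\big(x-P_s(x)\big)\de s,\qquad T(x):=\int_0^\infty e^{-s}P_s(x)\de s.
\]
On the set $\{\Phi_K^\circ<S\}$ the first integrand vanishes for $s\ge S$, so $X$ is locally Lipschitz. The first bound in~\eqref{eq:field} follows from the triangle inequality and Proposition~\ref{prop:identity}.

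The map $T$ is $1$-Lipschitz. It takes values in $K^\circ$, because $T(x)$ is the average of the points $P_s(x)/s\in K^\circ$ with respect to the probability measure $se^{-s}\de s$. It is also injective. Indeed, if $S\ge\max\{\Phi_K^\circ(x),\Phi_K^\circ(y)\}$, the monotonicity of the maps $P_s$ gives
\[
(T(x)-T(y))\cdot(x-y)\ge\int_S^\infty e^{-s}|x-y|^2\de s=e^{-S}|x-y|^2.
\]
By the area formula, $\int_{\R^N}|\det DT|\de x\le|K^\circ|$. The second bound in~\eqref{eq:field} will therefore follow from
\begin{equation}\label{eq:jacobian}
\det DT\ge e^{-\dive X}\qquad\text{almost everywhere.}
\end{equation}

Let $Z$ be a negligible Borel set outside which $DP_1$ exists, is symmetric and lies between $0$ and $I$. By Fubini's theorem, almost every $x$ is such that $x/s\notin Z$ for almost every $s>0$. Fix such a point, and put $A_s:=DP_s(x)=DP_1(x/s)$. By dominated convergence, $X$ and $T$ are differentiable at $x$, with
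\[
DX(x)=\int_0^\infty(I-A_s)\de s,\qquad DT(x)=\int_0^\infty e^{-s}A_s\de s.
\]
Since $A_s=I$ for $s>\Phi_K^\circ(x)$, we obtain $0\le\dive X(x)\le N\Phi_K^\circ(x)$.

The matrices $A_s$ need not commute, but it is enough to diagonalize their average. Let $v_1,\dots,v_N$ be an orthonormal basis of eigenvectors of the symmetric matrix $DT(x)$, and set
\[
b_i(s):=1-A_sv_i\cdot v_i\in[0,1],\qquad\tau_i:=\int_0^\infty b_i(s)\de s.
\]
Then $\sum_i\tau_i=\dive X(x)$. Integrating over $s>0$ the inequality
\[
\big(e^{-s}-e^{-\tau_i}\big)\big(\mathbf 1_{(0,\tau_i)}(s)-b_i(s)\big)\ge0,
\]
we get $\int_0^\infty e^{-s}b_i(s)\de s\le1-e^{-\tau_i}$. The eigenvalue associated with $v_i$ thus satisfies
\[
DT(x)v_i\cdot v_i=1-\int_0^\infty e^{-s}b_i(s)\de s\ge e^{-\tau_i}.
\]
Taking the product over $i$ proves~\eqref{eq:jacobian}.
\end{proof}

\begin{rem}
The weight $e^{-s}$ is dictated by the cross-polytope. For $K=C_N$, the map $P_s$ truncates each coordinate at the levels $\pm s$. Hence
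\[
X_i(x)=\tfrac12x_i|x_i|,\qquad T_i(x)=(1-e^{-|x_i|})\operatorname{sign}x_i,
\]
and both inequalities in~\eqref{eq:field} are equalities.
\end{rem}

\begin{thm}\label{thm:product}
Let $K\in\K_N$. Every set $E\subset B$ of finite perimeter satisfies
\begin{equation}\label{eq:polar_iso}
\per_K(E)\,|K^\circ|^{\frac1N}\ge\frac{2N}{e}\,|E|^{1+\frac1N}.
\end{equation}
As a consequence, $\F_B[K]\J_B[K]\ge 2N^2/e$ or, equivalently,
\begin{equation}\label{eq:J_vs_V}
\J_B[K]^2\ge\frac2e\,N^2\,V(K)^{\frac1N}.
\end{equation}
\end{thm}

\begin{proof}
We may assume that $|E|>0$. Set $q:=\per_K(E)/|E|>0$. Given $t>0$, let $X$ be the field that Proposition~\ref{prop:field} associates with the body $tK$. Since $\Phi_{tK}(X)\le\frac12$ on $\overline B$, inequality~\eqref{eq:gauss} gives
\[
\frac1{|E|}\int_E\dive X\de x\le\frac{\per_{tK}(E)}{2|E|}=\frac{tq}2.
\]
By~\eqref{eq:field} and Jensen's inequality,
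\[
t^{-N}|K^\circ|=|(tK)^\circ|\ge\int_Ee^{-\dive X}\de x\ge|E|\,e^{-tq/2}.
\]
The choice $t=2N/q$ yields the first of the inequalities
\begin{equation}\label{eq:two}
q\,|K^\circ|^{\frac1N}\ge\frac{2N}e|E|^{\frac1N},\qquad q\,|K|^{-\frac1N}\ge N|E|^{-\frac1N},
\end{equation}
which is~\eqref{eq:polar_iso}. The second one is~\eqref{eq:wulff}. In their product the volume of $E$ cancels, and we are left with $q^2|K^\circ|^{1/N}|K|^{-1/N}\ge2N^2/e$. It remains to take the infimum over $E$ and to recall~\eqref{eq:factor}.
\end{proof}

We turn to the matching construction. The natural test function for $\lambda_p^{C_N}$ is $e^{-\|x\|_1/p}$, whose $p$-th power has most of its mass near the sphere of radius $\sqrt{2N}$. To cut it off at a bounded cost, we decompose $|x|^2$ into functions whose gradients are bounded in the norm $\Phi_{C_N}^\circ=\|\cdot\|_\infty$.

\begin{prop}\label{prop:cross}
For every $p\in[1,\infty)$ there is a constant $c_p$, independent of $N$, such that
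\[
\J_{B,p}[C_N]\le\sqrt{8N}+c_p.
\]
In particular, $N^{-2}\F_B[C_N]\J_B[C_N]\to2/e$ as $N\to\infty$.
\end{prop}

\begin{proof}
By~\eqref{eq:cheeger} it suffices to prove the inequality for $p>1$. Let $\mu$ be the probability measure with density $2^{-N}e^{-\|x\|_1}$. Under $\mu$ the coordinates are independent, and $\int(|x_1|-j)_+^2\de\mu=2e^{-j}$ for $j\ge0$. For each integer $j\ge0$ set
\[
H_j(t):=(|t|-j)_+^2-(|t|-j-1)_+^2,\qquad m_j:=\int H_j(x_1)\de\mu.
\]
The function $H_j$ is $2$-Lipschitz, and $0\le H_j(t)\le2(|t|-j)_+$. Moreover $\sum_jH_j(t)=t^2$, whence $\sum_jm_j=2$. The functions $S_j(x):=\sum_{i=1}^N(H_j(x_i)-m_j)$ therefore satisfy
\[
\|\nabla S_j(x)\|_\infty\le2,\qquad\int S_j^2\de\mu\le8Ne^{-j},\qquad\sum_{j\ge0}S_j(x)=|x|^2-2N.
\]
Let $t_j:=a(j+1)^{-2}$, where the absolute constant $a>0$ is chosen so that $\sum_j8e^{-j}t_j^{-2}=\frac12$, and let $\sigma:=\sum_jt_j$. By Chebyshev's inequality, the sets $G_j:=\{S_j>t_j\sqrt N\}$ satisfy
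\begin{equation}\label{eq:cheb}
\mu(G_j)\le8e^{-j}t_j^{-2}.
\end{equation}

With $\eta(t):=\min\{1,(2-t)_+\}$, define
\[
\chi(x):=\prod_{j\ge0}\eta\bigg(\frac{S_j(x)}{t_j\sqrt N}\bigg).
\]
The $j$-th factor equals $1$ outside $G_j$, and in particular wherever $\|x\|_\infty\le j$. Hence the product is locally finite, and $\chi$ is locally Lipschitz. By~\eqref{eq:cheb} we also have $\mu(\{\chi=1\})\ge\frac12$, so that $\|\chi\|_{L^p(\mu)}\ge\frac12$. If $\chi(x)>0$, then $S_j(x)<2t_j\sqrt N$ for all $j$, and summing over $j$ gives $|x|^2\le2N+2\sigma\sqrt N$. Thus $\chi$ has compact support in the open ball of radius $R:=\sqrt{2N}+\sigma$. Finally,
\[
\|\nabla\chi(x)\|_\infty\le g(x):=\frac2{\sqrt N}\sum_{j\ge0}\frac{\mathbf 1_{G_j}(x)}{t_j}\qquad\text{for almost every }x,
\]
and by~\eqref{eq:cheb}
\[
\|g\|_{L^p(\mu)}\le\frac{\beta_p}{\sqrt N},\qquad\text{where}\quad\beta_p:=2\sum_{j\ge0}\frac1{t_j}\Big(\frac{8e^{-j}}{t_j^2}\Big)^{\frac1p}<\infty.
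\]

The function $u(x):=\chi(x)e^{-\|x\|_1/p}$ belongs to $W^{1,p}_0(RB)$, and almost everywhere
\[
\Phi_{C_N}^\circ(\nabla u)\le\Big(\frac\chi p+g\Big)e^{-\|x\|_1/p}.
\]
By scaling and Minkowski's inequality,
\begin{align*}
p\,\lambda_p^{C_N}(B)^{\frac1p}=pR\,\lambda_p^{C_N}(RB)^{\frac1p}
&\le R\bigg(1+p\,\frac{\|g\|_{L^p(\mu)}}{\|\chi\|_{L^p(\mu)}}\bigg)\\
&\le\big(\sqrt{2N}+\sigma\big)\Big(1+\frac{2p\beta_p}{\sqrt N}\Big).
\end{align*}
As $|C_N^\circ|^{1/N}=2$, the first claim follows. By~\eqref{eq:factor} and~\eqref{eq:stirling}, it implies
\[
\F_B[C_N]\J_B[C_N]=\frac{(N!)^{1/N}}4\,\J_B[C_N]^2\le\Big(\frac2e+o(1)\Big)N^2,
\]
and Theorem~\ref{thm:product} gives the opposite bound.
\end{proof}

We can now determine the minimum up to a bounded error.

\begin{thm}\label{thm:asymptotics}
Let $p\in[1,\infty)$. Every $K\in\K_N$ that satisfies~\eqref{eq:mahler} also satisfies
\[
\J_{B,p}[K]\ge\sqrt{8N}-\frac{2+\log N}{\sqrt{2N}}.
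\]
Hence, by Theorem~\ref{thm:mahler}, for every $N\ge2$
\[
\sqrt{8N}-\frac{2+\log N}{\sqrt{2N}}\le\min_{K\in\K_N}\J_{B,p}[K]\le\J_{B,p}[C_N]\le\sqrt{8N}+c_p.
\]
\end{thm}

\begin{proof}
Using in turn~\eqref{eq:cheeger}, \eqref{eq:J_vs_V}, \eqref{eq:mahler} and~\eqref{eq:stirling}, we find
\[
\J_{B,p}[K]\ge\sqrt{\frac8e}\,\frac{N}{(N!)^{1/(2N)}}\ge\sqrt{8N}\,\big(e\sqrt N\big)^{-\frac1{2N}}\ge\sqrt{8N}\Big(1-\frac{2+\log N}{4N}\Big).
\]
The remaining assertions are Propositions~\ref{prop:existence} and~\ref{prop:cross}.
\end{proof}

These estimates also describe the exact minimizers. On the exponential scale, the conflict in~\eqref{eq:factor} is resolved entirely in favor of the Mahler volume, and the Cheeger set fills a vanishing, explicit fraction of the ball.

\begin{cor}\label{cor:minimizers}
For each $N$, let $K_N$ be a minimizer of $\J_B$ in $\K_N$, and let $E_N$ be a $K_N$-Cheeger set of $B$. There is an absolute constant $c$ such that
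\[
V(K_N)\le e^{c\sqrt N}\,\frac{4^N}{N!},\qquad\frac{|E_N|}{|B|}\le e^{c\sqrt N}\Big(\frac e\pi\Big)^{\frac N2}.
\]
By Theorem~\ref{thm:mahler}, the reverse inequalities hold with $-c$ in place of $c$.
\end{cor}

\begin{proof}
By Proposition~\ref{prop:cross}, $\J_B[K_N]\le\sqrt{8N}\,e^{c_1/\sqrt N}$. Inserting this bound in~\eqref{eq:J_vs_V}, and in~\eqref{eq:two} with $E=E_N$, we obtain
\[
V(K_N)^{\frac1N}\le\frac{4e}N\,e^{2c_1/\sqrt N}
\]
and
\[
\sqrt{\frac N8}\;V(K_N)^{\frac1N}e^{-c_1/\sqrt N}\le|E_N|^{\frac1N}\le e\sqrt{\frac2N}\;e^{c_1/\sqrt N}.
\]
The upper bounds follow from~\eqref{eq:stirling}. For the lower bounds we use~\eqref{eq:mahler} as well.
\end{proof}

If the Cheeger set is replaced by an exponential density, Proposition~\ref{prop:field} yields an inequality with no error term.

\begin{thm}\label{thm:isotropic}
For every $K\in\K_N$,
\begin{equation}\label{eq:isotropic}
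V(K)^{\frac1N}L_K^2\ge\frac{2\,(N!)^{1/N}}{(N+1)(N+2)}.
\end{equation}
Hence, by Theorem~\ref{thm:mahler},
\begin{equation}\label{eq:gpv}
V(K)^{\frac1N}L_K\ge\sqrt{\frac8{(N+1)(N+2)}}.
\end{equation}
Equality holds in both when $K$ is a linear image of $C_N$.
\end{thm}

\begin{proof}
Both $V(K)$ and $L_K$ are invariant under invertible linear maps. We may thus assume that $\Cov(K)=\frac2{(N+1)(N+2)}I$. Since
\[
V(K)L_K^{2N}=\frac{|K^\circ|}{|K|}\det\Cov(K),
\]
inequality~\eqref{eq:isotropic} then reads $|K^\circ|\ge N!\,|K|$.

Let $\mu_K$ be the measure with density $e^{-\Phi_K}/(N!\,|K|)$. Integration over the sublevel sets of $\Phi_K$ shows that $\mu_K$ is a probability measure, that $\int\Phi_K\de\mu_K=N$, and that
\begin{equation}\label{eq:moments}
\int|x|^2\de\mu_K=\frac{(N+1)(N+2)}{|K|}\int_K|x|^2\de x.
\end{equation}
With our normalization, the last quantity equals $2N$. Let $X$ be the field of Proposition~\ref{prop:field}. Both $X$ and $\dive X$ have polynomial growth, so we may integrate by parts. As $\nabla\Phi_K\in K^\circ$ almost everywhere,
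\[
\int\dive X\de\mu_K=\int X\cdot\nabla\Phi_K\de\mu_K\le\int\Phi_K(X)\de\mu_K\le\frac12\int|x|^2\de\mu_K=N.
\]
By~\eqref{eq:field} and Jensen's inequality,
\[
\frac{|K^\circ|}{N!\,|K|}\ge\int e^{\Phi_K-\dive X}\de\mu_K\ge\exp\Big(\int(\Phi_K-\dive X)\de\mu_K\Big)\ge1.
\]
This proves~\eqref{eq:isotropic}. Multiplying it by $V(K)^{1/N}\ge4(N!)^{-1/N}$ gives~\eqref{eq:gpv}.

For $K=C_N$, the left-hand side of~\eqref{eq:moments} equals $2N$, and $\Cov(C_N)$ is a multiple of $I$ by symmetry. Hence $C_N$ satisfies our normalization. Since $|C_N^\circ|=N!\,|C_N|$ and $V(C_N)=4^N/N!$, it gives equality in~\eqref{eq:isotropic} and in~\eqref{eq:gpv}.
\end{proof}

\section{Examples}\label{sec:examples}

We now compute the behavior of $\J_B$ on the other two natural candidates. Theorem~\ref{thm:mahler} is not used in this section.

\subsection{\texorpdfstring{$K$}{K} is a cube}

We claim that
\begin{equation}\label{eq:cube}
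\J_B[Q_N]=\Big(\frac{2e}{\sqrt3}+o(1)\Big)\sqrt N.
\end{equation}
Since $|Q_N^\circ|^{1/N}=2(N!)^{-1/N}$ is asymptotic to $2e/N$, we have to show that $h_{Q_N}(B)$ is asymptotic to $N/\rho$, where $\rho:=\sqrt{3/N}$.

Let $\psi(t):=(3t-t^3)/2$ for $|t|\le1$, and $\psi(t):=\operatorname{sign}t$ otherwise. Then $|\psi|\le1$ and $\psi'(t)\ge\frac32(1-t^2)$ on $\R$. The field with components $Y_i(x):=\psi(x_i/\rho)$ satisfies $\Phi_{Q_N}(Y)\le1$, and for $x\in B$
\[
\dive Y(x)\ge\frac3{2\rho}\Big(N-\frac{|x|^2}{\rho^2}\Big)\ge\frac N\rho.
\]
By~\eqref{eq:gauss}, $h_{Q_N}(B)\ge N/\rho$.

Conversely, fix $\theta\in(0,1)$ and let $E:=B\cap\theta\rho Q_N$. The mean value of $|x|^2$ on $\theta\rho Q_N$ is $\theta^2<1$. By the law of large numbers, $|E|/|\theta\rho Q_N|\to1$ as $N\to\infty$. For a convex set, $\per_{Q_N}$ is twice the sum of the areas of the projections onto the coordinate hyperplanes. Therefore
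\[
\per_{Q_N}(E)\le\per_{Q_N}(\theta\rho Q_N)=\frac N{\theta\rho}\,|\theta\rho Q_N|,
\]
and $h_{Q_N}(B)\le(1+o(1))N/(\theta\rho)$. Letting $\theta\to1$ proves~\eqref{eq:cube}.

As $2e/\sqrt3>\sqrt8$, Proposition~\ref{prop:cross} and~\eqref{eq:cheeger} show that, for each fixed $p\in[1,\infty)$, the cube does not minimize $\J_{B,p}$ when $N$ is large.

\subsection{\texorpdfstring{$K$}{K} is a ball}

For $K=\overline B$ we have $h_K(B)=N$. Hence $\J_B[K]=N|B|^{1/N}$ and $\F_B[K]\J_B[K]=N^2$. The three anisotropies are compared in Table~\ref{tab:limits}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
$K$ & $\J_B[K]/\sqrt N$ & $N\,V(K)^{1/N}$ & $\F_B[K]\J_B[K]/N^2$\\
\midrule
cross-polytope & $\sqrt8=2.828\dots$ & $4e$ & $2/e=0.735\dots$\\
cube & $2e/\sqrt3=3.138\dots$ & $4e$ & $e/3=0.906\dots$\\
ball & $\sqrt{2\pi e}=4.132\dots$ & $2\pi e$ & $1$\\
\bottomrule
\end{tabular}
\medskip
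\caption{Limits as $N\to\infty$.}\label{tab:limits}
\end{table}

\section{Final remarks and open questions}\label{sec:final}

Theorem~\ref{thm:asymptotics} locates the minimum of $\J_{B,p}$ within an interval whose length does not depend on $N$. It does not identify the minimizer in any given dimension. The following questions arise.
\begin{itemize}
\item Is $C_N$ an exact minimizer of $\J_B$ for large $N$? Does the difference $\min_{\K_N}\J_B-\sqrt{8N}$ have a limit?
\item Are the linear images of $C_N$ the only equality cases in~\eqref{eq:isotropic}?
\item What is the behavior of $\min_{\K_N}\J_\Omega$ when $\Omega$ is the unit ball of $\ell_q^N$, with $q\ne1,2,\infty$? The Euclidean structure enters our proof through Proposition~\ref{prop:identity} and through the symmetry of the matrices $DP_s$.
\end{itemize}

\begin{rem}
If Theorem~\ref{thm:mahler} is replaced by Kuperberg's bound, \eqref{eq:J_vs_V} gives
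\[
\min_{\K_N}\J_{B,p}\ge\big(\sqrt{2\pi}-o(1)\big)\sqrt N,\qquad\sqrt{2\pi}=2.50\dots
\]
With the same input, minimizing the two factors in~\eqref{eq:factor} separately only gives the constant $\sqrt{\pi e/2}=2.06\dots$ Moreover, if the minimum in~\eqref{eq:asymptotics} is replaced by the infimum over unconditional bodies, the expansion follows from~\cite{SR81} and does not require~\cite{OAI26a}.
\end{rem}

\end{document}
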